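# The Complexity Cost of Deterministic Fair Rule Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how complex a Boolean rule set must be to match a fair randomized classifier. Suppose that the classifier draws at random from rule sets of complexity at most $C$ on $d$ binary features. For a fixed number of groups, one rule set of complexity $O(d^2+C\min(C,d)^2)$ reproduces its error rates in every group, up to a term that accounts for repeated feature vectors. We prove a matching lower bound for every $C\ge 3$ that is polynomially bounded in $d$, already for two groups and equality of opportunity. In an example with four groups, the randomized classifier is exactly fair and almost perfect, while every sufficiently fair rule set below the bound is almost as inaccurate as the empty one. We also study the weaker task of levelling all groups down to a false positive rate $q$ and a true positive rate $p\ge q$, when group membership is a feature. At fixed tolerance and with no frequent feature vector, the worst-case overhead is $O(d)$ if $[q,p]$ contains one of $0,\frac12,\frac23,\frac34,\dots$ or $1$, and is $\Theta(d^2)$ otherwise.

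## 1. Introduction

Standard methods for fair classification use randomness. Hardt et al. (2016) change predictions at random, and Agarwal et al. (2018) return a distribution over classifiers. A coin toss is hard to justify in a lending or bail decision, so a short deterministic model is attractive.

Lawless et al. (2023) learn such a model: a Boolean rule set, subject to a complexity bound and to equality of opportunity or equalized odds. In their experiments it is competitive with both randomized methods, particularly under strict fairness. It is natural to ask how far this can be turned into a guarantee. If a random choice among simple rule sets is fair and accurate, what complexity bound ensures that a single rule set does as well?

### 1.1 Contributions

Let
$$\Phi(C,d)=d^2+C\min(C,d)^2 .$$
This is quadratic in $d$ for constant $C$ and cubic for $C=d$. Our results are as follows.

- For a fixed number of groups, complexity $O(\Phi(C,d))$ suffices to reproduce the error rates of any distribution over rule sets of complexity at most $C$. The error is proportional to the largest frequency of a feature vector within a group and class (Theorem 1).
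- For $3\le C\le d^{O(1)}$, complexity $\Omega(\Phi(C,d))$ can be necessary for a fair rule set to improve noticeably on the empty rule set. With four groups, this happens while the randomized classifier is almost perfect (Theorem 2). With two groups whose membership is a feature, it happens while the randomized classifier avoids a tenth of the errors (Theorem 3).
- These bounds do not depend on the learning algorithm. They also give an arbitrarily large integrality gap for the fair master problem of Lawless et al., which persists when the integer program is allowed complexity $\Omega(\Phi(C,d))$ (Corollary 4).
- When group membership is a feature, we identify exactly which common rates $q\le p$ can always be reached by levelling down with overhead linear in $d$, at fixed tolerance (Theorem 5).

### 1.2 Related Work

**Fair rule sets:** Lawless et al. (2023) extend the column generation method of Dash et al. (2018) to fairness constraints. Their negative results concern components of the method, namely two Hamming loss proxies and the pricing problem. Ours concern the model class, and hold with the exact loss, exact fairness constraints and all conjunctions as candidates.

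**Randomization in fair classification:** Grgić-Hlača et al. (2017) show that a random ensemble can have a better fairness-accuracy trade-off than its members. Agarwal and Deshpande (2022) separate randomized from deterministic fair classifiers using a distribution with a few heavy points. Pinzón et al. (2022) give distributions on which equality of opportunity forces trivial accuracy. In our examples no point is heavy and a good deterministic fair classifier exists, so the only obstacle is its size.

The closest work is that of Cotter et al. (2019). They bound how closely a deterministic classifier can reproduce the rates of a stochastic one, and derandomize by hashing the features. Wu et al. (2022) study the same task under metric fairness. These constructions are not restricted to rule sets. Kleinberg and Mullainathan (2019) establish a qualitative conflict between simplicity and equity in a different model. We know of no earlier tight bound on the rule set complexity of derandomization.

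**Techniques:** Replacing randomness by a partition of an atomless space goes back to Dvoretzky et al. (1951). We use the interval version of Stromquist and Woodall (1985). Our lower bounds use the superposition of independent samples, as in the threshold theorem of Bollobás and Thomason (1987). The numbers $1-1/m$ arise for the same reason that $1/m$ does in the universal chord theorem (Lévy, 1934).

### 1.3 Outline of the Paper

Section 2 fixes notation. Section 3 gives the tight bound and its consequences for column generation. Section 4 treats levelling. All proofs are in the appendices.

## 2. Classification Framework

A *rule* is a conjunction of literals on $\{0,1\}^d$, possibly empty. Its *length* is its number of literals. A *rule set* $K$ accepts a point if the point satisfies one of its rules. Following Lawless et al., a rule has complexity one plus its length, and $\operatorname{comp}(K)$ is the sum over the rules of $K$. Substituting constants for features never increases complexity. For a distribution $\rho$, we write $\rho(K)$ for the probability of acceptance.

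A data set is a finite multiset of labelled points, each in one of $G$ groups. Group $g$ has nonempty positive and negative classes $\mathcal P_g$ and $\mathcal N_g$, and $\mathcal P=\bigcup_g\mathcal P_g$. The *rates* $\mathrm{TPR}_g$ and $\mathrm{FPR}_g$ are the accepted fractions of $\mathcal P_g$ and $\mathcal N_g$. The *loss* is the number of misclassified points, so the empty rule set has loss $|\mathcal P|$.

**Definition (Fairness).** A classifier satisfies *equality of opportunity within $\epsilon$* if the rates $\mathrm{TPR}_g$ differ pairwise by at most $\epsilon$. It satisfies *equalized odds within $\epsilon$* if this also holds for the rates $\mathrm{FPR}_g$.

**Definition (Lottery).** A *$C$-lottery* is a probability distribution over rule sets of complexity at most $C$. Its rates and loss are the expected rates and loss.

**Definition (Granularity).** The *granularity* $\theta$ of a data set is the largest fraction of any class $\mathcal P_g$ or $\mathcal N_g$ that shares one feature vector.

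A deterministic classifier cannot separate identical points, so an error of order $\theta$ is in general unavoidable when imitating a lottery. If all points are distinct, $\theta$ is the reciprocal of the smallest class size.

## 3. Matching a Fair Lottery

### 3.1 Upper Bound

The first result holds whether or not group membership is a feature.

**Theorem 1 (Derandomization).** *For every data set with $G$ groups and granularity $\theta$, and every $C$-lottery, there is a rule set of complexity $O(G^4\Phi(C,d))$ each of whose rates is within $16G^2\theta$ of the corresponding rate of the lottery.*

The proof is in Appendix A.

### 3.2 Lower Bounds

**Theorem 2 (Four Groups).** *Fix an integer $j\ge1$ and a rational $\delta\in(0,1)$. There is $c>0$ such that, for all large $d$ and all $3\le C\le d^j$, some data set with four groups and $\theta\le d^{-1/2}$ has the following properties.*

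1. *A $C$-lottery on two rule sets satisfies equalized odds exactly, has no false positives, and has loss $\delta|\mathcal P|$.*
2. *Every rule set of complexity at most $c\,\Phi(C,d)$ that satisfies equality of opportunity within $\delta^2/2$ has loss at least $(1-\delta)|\mathcal P|$.*

These data sets have $(8j+1)|\mathcal P|$ points. Theorem 1 therefore gives a rule set of complexity $O(\Phi(C,d))$ with loss $(\delta+o(1))|\mathcal P|$ that satisfies equalized odds within $o(1)$. A constant factor in the complexity bound separates an almost useless classifier from an almost perfect one.

In Theorem 2, three of the groups have no indicator feature. Lawless et al. work with two groups and include the sensitive attribute among the features. The same complexity is needed in that setting.

**Theorem 3 (Two Groups).** *Fix an integer $j\ge1$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $d$ and all $3\le C\le d^j$, some data set with two groups, group membership as a feature, and $\theta\le d^{-1/2}$ has the following properties.*

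1. *A $C$-lottery on two rule sets satisfies equalized odds exactly and has loss at most $0.9|\mathcal P|$.*
2. *For every $\epsilon\ge0$, every rule set of complexity at most $c\,\Phi(C,d)$ that satisfies equality of opportunity within $\epsilon$ has loss at least $(1-\delta-\epsilon)|\mathcal P|$.*

The proofs are in Appendices B–D. The idea is that a rule set has to imitate a coin using the features, and this is expensive on sparse data. Negated conditions favor sparser points. A union of short rules favors denser points. A long rule with an unnegated condition avoids both biases, but covers only an $O(1/d)$ fraction of the data. One coin therefore takes $\Omega(d)$ rules of length $\Omega(d)$. For large $C$, we arrange that a separate coin must be built for each rule of the lottery.

### 3.3 Consequences for Column Generation

The fair master problem of Lawless et al. has a variable $w_k$ for each nonempty rule $k$, whose complexity is $c_k$, and a variable $\zeta_i$ for each $i\in\mathcal P$. Let $m_i$ be the sum of $w_k$ over the rules satisfied by point $i$. With complexity bound $B$, the problem minimizes $\sum_{i\in\mathcal P}\zeta_i+\sum_{i\notin\mathcal P}m_i$ subject to
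$$\zeta_i+m_i\ge1,\qquad B\zeta_i+2m_i\le B\quad(i\in\mathcal P),\qquad \sum_kc_kw_k\le B,$$
and to the averages of $\zeta$ over the classes $\mathcal P_g$ differing by at most $\epsilon$. Write $z_{MIP}(B)$ and $z_{MLP}(B)$ for its optimal values with variables in $\{0,1\}$ and in $[0,1]$.

**Corollary 4 (Limits of the Master Problem).** *On the data sets of Theorem 2, with $\epsilon=\delta^2/2$,*
$$z_{MLP}(C)\le\delta|\mathcal P|\qquad\text{and}\qquad z_{MIP}(B)\ge(1-\delta)|\mathcal P|\quad\text{for }0<B\le c\,\Phi(C,d).$$
*Moreover, when $C=3$, the loss bound of Theorem 2 holds for every rule set that satisfies equality of opportunity within $\epsilon$ and has rules of length at most $c'd$, whatever its complexity. Here $c'>0$ depends only on $\delta$.*

In particular, a pricing routine that returns only rules of bounded length cannot succeed on these data sets, however many columns it generates.

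## 4. Levelling to Common Rates

We now assume that the groups are *visible*: for each group, some literal holds exactly on its data points. Fix $0\le q\le p\le1$. A rule set *dominates* $(q,p)$ if $\mathrm{FPR}_g\le q$ and $\mathrm{TPR}_g\ge p$ for all $g$. It *attains $(q,p)$ within $\epsilon$* if $|\mathrm{FPR}_g-q|\le\epsilon$ and $|\mathrm{TPR}_g-p|\le\epsilon$ for all $g$.

Turning a dominating rule set into an attaining one gives equalized odds, for example at the worst rates found in any group. The cost depends on the set
$$Q=\{1-1/m: m=1,2,\dots\}\cup\{1\}.$$

**Theorem 5 (Levelling Dichotomy).**

1. *Suppose that the groups are visible, $\theta\le\epsilon\le\frac12$, and a rule set of complexity $C$ dominates $(q,p)$. Then a rule set of complexity $O(G(C+d^2))$ attains $(q,p)$ within $10\epsilon$. If $[q,p]\cap Q\neq\emptyset$, complexity $O(G(C+d\log(1/\epsilon)))$ suffices.*
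2. *Suppose that $[q,p]\cap Q=\emptyset$. There are $c,\epsilon_0>0$ such that, for all large $d$, some single-group data set with $\theta=O(1/d)$ has a zero-loss rule set of complexity at most $d$, while no rule set of complexity at most $cd^2$ attains $(q,p)$ within $\epsilon_0$.*

The proof is in Appendix E. For instance, levelling to $(0.1,0.5)$ has linear overhead at fixed tolerance, while levelling to $(0.1,0.49)$ can have quadratic overhead.

A second group can make the target in part 2 the optimal one. For rational $q<p$, add a group in which one feature has rates $(q,p)$ and the others are independent of that feature and the label. In this group, $\mathrm{TPR}-\mathrm{FPR}$ is maximized only at $(q,p)$. With equally many positive and negative points overall, these are then the unique optimal rates under equalized odds.

## 5. Conclusion

For a fixed number of groups and polynomially bounded $C\ge3$, matching a fair lottery by one rule set has worst-case complexity $\Theta(d^2+C\min(C,d)^2)$. No improvement to the loss function, the pricing problem or the branching scheme can lower this cost. The examples are synthetic, and we make no claim that they resemble common benchmarks. The optimal dependence on $G$ remains open, as does the need for the factor $\log(1/\epsilon)$ in Theorem 5.

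## Appendix A. Proof of Theorem 1

We use the following result of Stromquist and Woodall (1985). *Given $k$ atomless probability measures on $[0,1]$ and $\alpha\in[0,1]$, some union of at most $k$ intervals has measure $\alpha$ under all of them.*

Let $\rho_1,\dots,\rho_k$, with $k=2G$, be the empirical distributions of the classes. By Carathéodory's theorem we may assume, without changing the rates, that the lottery uses $r\le k+1$ rule sets. Together they mention $v\le r\min(C,d)$ features. Put these features first and list $\{0,1\}^d$ lexicographically. Assign the points consecutive cells of length $2^{-d}$ in $[0,1]$, and spread each $\rho_i$ uniformly within cells.

**Merging.** An *assignment* $\varphi$ is a piecewise constant map from $[0,1]$ to the $r$ rule sets. Let $A_\varphi$ be the set of $t$ such that $\varphi(t)$ accepts the point whose cell contains $t$.

Given assignments $\varphi,\psi$ and $\alpha\in[0,1]$, apply the quoted result to the measures $\rho_i(\cdot\cap A_\varphi)$ and $\rho_i(\cdot\cap A_\psi)$, after normalizing and omitting any that vanish. This gives a union $S$ of at most $2k$ intervals. The assignment equal to $\varphi$ on $S$ and to $\psi$ elsewhere has rates $\alpha\rho_i(A_\varphi)+(1-\alpha)\rho_i(A_\psi)$ and at most $4k$ new breakpoints. Starting from constant assignments, $r-1$ merges give the rates of the lottery with at most $b=4k^2=16G^2$ breakpoints.

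On each cell, now use the value just to the right of its left endpoint. This alters at most $b$ cells, so each rate changes by at most $b\theta$. Each point of the cube is assigned one rule set, and the assignment changes at most $b$ times along the list.

**Complexity.** Call a prefix *mixed* if the assignment is not constant on its subcube. Prefixes of one length define disjoint intervals of the list, so at most $b$ of them are mixed. The minimal unmixed prefixes partition the cube, and at most $2b$ of them have any given length.

For such a prefix of length at most $v$, conjoin it with each rule of its assigned rule set. This costs at most $C(1+v)$. For a longer prefix, the assigned rule set is constant on the subcube, so we use either the prefix itself or no rule. The total complexity is at most
$$2b(v+1)\,C(1+v)+2bd(1+d)=O(G^4\Phi(C,d)).\qquad\blacksquare$$

## Appendix B. A Ladder of Distributions

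Let $V$ be a set of *sites*, each with two features $(a_v,b_v)$. For $A,U\subseteq V$, define the point $x(A,U)$ by making site $v$

- *active*, with values $(1,0)$, if $v\in A$;
- a *decoy*, with values $(1,1)$, if $v\in U\setminus A$;
- *idle*, with values $(0,0)$, otherwise.

In the coordinatewise order, an active site lies between an idle site and a decoy. We call unnegated literals *positive*. Features not used in a construction are set to zero.

Take $V=\{1,\dots,D\}$ and an integer $L\ge2$. Define $\beta_i$ by drawing $L^i$ sites independently and uniformly. If $i$ is odd, all drawn sites are decoys. If $i$ is even, the first site drawn is active and the other drawn sites are decoys. Every point has probability at most $L^i/D$, since the first draw must be one of its non-idle sites.

**Lemma 6.** *For every integer $m\ge1$ and $\tau\in(0,1)$ there are $L$ and $c>0$ such that the following holds for all $D$. Suppose that $\operatorname{comp}(K)\le cD^2$, or that all rules of $K$ have length at most $cD$. If $i<2m$ is odd and $\beta_i(K)>\tau$, then $\beta_l(K)\ge1-\tau$ either for all $0\le l<i$ or for all $i<l\le2m$.*

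**Proof.** Choose $L$ with $(\tau/3)^{1/L}\ge1-\tau$ and $(1-\tau/3)^{L-1}\le\tau/2$. Set
$$w=L^{2m},\qquad\sigma=\frac{\tau}{2Lw},\qquad c=\frac{\tau\sigma}{3w}.$$
A rule is *short* if its length is at most $\sigma D$, and *long* otherwise. Under either hypothesis there are at most $cD/\sigma$ long rules. A rule with a positive literal has $\beta_i$-measure at most $w/D$. The long rules with a positive literal thus cover measure at most $cw/\sigma=\tau/3$, and one of two cases holds.

*Case 1: the set $K^-$ of rules without positive literals has $\beta_i(K^-)>\tau/3$.* The points accepted by $K^-$ form a downward closed set. Let $l<i$. The $L^i$ draws contain $L$ disjoint batches of $L^l$ draws. If $K^-$ accepts the whole sample, it accepts each batch read alone as a set of decoys. By independence, one batch is accepted with probability at least $(\tau/3)^{1/L}\ge1-\tau$. Making a decoy active lowers the point, so $\beta_l(K)\ge1-\tau$.

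*Case 2: the short rules cover $\beta_i$-measure more than $\tau/3$.* Let $i<l\le 2m$. The draws of $\beta_l$ contain $L-1$ disjoint batches of size $L^i$ that exclude the first draw. Each batch, read alone as decoys, has distribution $\beta_i$. With probability at least $1-\tau/2$, some batch satisfies a short rule.

For each batch that does, select such a rule as a function of that batch only. The probability that a draw outside the batch hits a site mentioned by the rule is at most $w\sigma$. The probability that this happens for some batch is at most $Lw\sigma=\tau/2$. Otherwise every selected rule accepts the whole sample. Hence $\beta_l(K)\ge1-\tau$. $\blacksquare$

## Appendix C. The Main Construction

**Lemma 7.** *Fix an integer $j\ge1$ and $\tau\in(0,1)$. There is $c>0$ such that the following holds for all large $d$ and all $3\le C\le d^j$. There are distributions $\mu,\nu_{\rm lo},\nu_{\rm hi},\nu_0$ on $\{0,1\}^{d-1}$, whose point probabilities are rational and at most $d^{-1/2}$, and a rule set $K_0$ of nonempty rules with $\operatorname{comp}(K_0)+|K_0|\le C$, such that*
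$$\mu(K_0)=\nu_{\rm lo}(K_0)=\nu_{\rm hi}(K_0)=1,\qquad\nu_0(K_0)=0.$$
*Every $K$ with $\operatorname{comp}(K)\le c\,\Phi(C,d)$ satisfies at least one of*
$$\text{(A)}\quad\mu(K)\le\tau+2j\,\nu_0(K),\qquad\qquad\text{(B)}\quad\max\{\nu_{\rm lo}(K),\nu_{\rm hi}(K)\}\ge1-\tau .$$

**Proof.** Suppose first that $C\le d^{2/3}$, so that $\Phi(C,d)\le2d^2$. Use Lemma 6 with $m=1$ and $D=\lfloor d/4\rfloor$, and add a feature $z$. Let $\nu_{\rm lo},\mu,\nu_{\rm hi}$ be $\beta_0,\beta_1,\beta_2$ with $z=1$. Let $\nu_0$ be $\beta_0$ with $z=0$, and let $K_0=\{z\}$. Applying Lemma 6 to $K$ with $z=1$ substituted gives $\mu(K)\le\tau$ or (B).

For the rest of the proof, $C>d^{2/3}$.

**The rule set.** Put
$$D=\Big\lfloor\frac{\min(C,d)}{4j}\Big\rfloor,\qquad t=\min\Big\{D^{j-1},\Big\lfloor\frac{C}{4jD}\Big\rfloor\Big\},\qquad s=tD .$$
For large $d$ we have $D\ge\min(C,d)/(8j)$. If $t=\lfloor C/(4jD)\rfloor$, then $s\ge C/(8j)$. Otherwise $s=D^j\ge C/(8j)^j$, using $C\le d^j$. Since $C\min(C,d)^2\ge d^2$, it follows that
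$$sD^2\ge\frac{\Phi(C,d)}{2(8j)^{j+2}}.\tag{1}$$

Let $V=\{1,\dots,j\}\times\mathbb Z_D$, which uses $2jD\le d/2$ features. An *edge* is a set with one site from each of the $j$ rows. Shifting all second coordinates by one splits the edges into $D^{j-1}$ orbits, each of which partitions $V$. Let $H$ be a union of $t$ orbits. It has $s$ edges, and a uniform edge of $H$ contains any given site with probability $1/D$. Define
$$T_e=\bigwedge_{v\in e}(a_v\wedge\neg b_v),\qquad K_0=\{T_e:e\in H\}.$$
Then $\operatorname{comp}(K_0)+|K_0|=(2j+2)s\le C$.

**The distributions.** Choose an integer $L\ge2$ and then an integer $r$ such that
$$(1-\tau/6)^L\le\tau/2,\qquad L\big(1-(\tau/6)^{1/r}\big)\le\tau/2 .$$
Set $M=rL$ and $\sigma=\tau/(2L^2(M+1))$. Let $e_1,\dots,e_L$ be independent uniform edges of $H$, and let $U_n$ denote a union of $n$ further independent uniform edges. Define
$$\mu:\ x(e_1,U_M),\qquad\nu_{\rm lo}:\ x(e_1\cup\dots\cup e_L,\emptyset),\qquad\nu_{\rm hi}:\ x(e_1\cup\dots\cup e_L,U_{LM}).$$
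To sample $\nu_0$, sample $\mu$ and flip a uniformly chosen one of the $2j$ features in $T_{e_1}$.

The first three samples satisfy $T_{e_1}$. The last has only $j-1$ active sites, so $K_0$ rejects it.

Every sample has $O(1)$ non-idle sites, with constants depending on $j$ and $\tau$. Under the first three distributions, a given point arises only if $e_1$ meets its non-idle sites. Under $\nu_0$, it arises only if the first edge of $U_M$ meets those sites or meets $e_1$. All point probabilities are therefore $O(1/D)=O(d^{-2/3})$, which is at most $d^{-1/2}$ for large $d$.

**Four ways to be accepted.** By (1), it suffices to treat $K$ with
$$\operatorname{comp}(K)\le\frac{\tau\sigma sD^2}{3M}.$$
Again call a rule short if its length is at most $\sigma D$, and long otherwise. If $K$ accepts $x=x(e,U)\sim\mu$, then at least one of these events occurs:

- $E_1$: $x$ satisfies a rule of $K$ that lacks some literal of $T_e$.
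- $E_2$: $x$ satisfies a long rule of $K$ that contains $T_e$ and a further positive literal.
- $E_3$: $x$ satisfies a rule of $K$ that contains $T_e$ and no further positive literal.
- $E_4$: $x$ satisfies a short rule of $K$.

Under $E_1$, the rule does not mention the feature of the missing literal, so it stays satisfied when that feature is flipped. Thus $\Pr(E_1)\le2j\,\nu_0(K)$.

A fixed rule can witness $E_2$ for only one $e$, namely the set of sites at which it contains both $a_v$ and $\neg b_v$. Its further positive literal lies at a site outside $e$, which must belong to $U$. The rule therefore witnesses $E_2$ with probability at most $\frac1s\cdot\frac MD$. There are at most $\operatorname{comp}(K)/(\sigma D)$ long rules, so $\Pr(E_2)\le\tau/3$.

If (A) fails, we conclude that $\Pr(E_3)>\tau/3$ or $\Pr(E_4)>\tau/3$.

**The case $\Pr(E_3)>\tau/3$.** Let $\mathcal F_e$ be the family of sets $U\subseteq V$ for which $x(e,U)$ satisfies a rule of the kind in $E_3$. Such a rule accepts every point between $x(e,\emptyset)$ and $x(e,U)$ in the coordinatewise order. Hence $\mathcal F_e$ is closed under taking subsets, and
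$$U\in\mathcal F_e\ \Longrightarrow\ K\text{ accepts }x(e\cup U,\emptyset).\tag{2}$$

Call $e$ *good* if $\Pr(U_M\in\mathcal F_e)\ge\tau/6$. At least a $\tau/6$ fraction of the edges are good. The $M$ edges forming $U_M$ contain $r$ disjoint batches of $L-1$ edges, so for good $e$,
$$\Pr(U_{L-1}\in\mathcal F_e)^r\ge\Pr(U_M\in\mathcal F_e)\ge\tau/6 .$$

Now sample $\nu_{\rm lo}$. The probability that no $e_i$ is good is at most $\tau/2$. The probability that some $e_i$ is good while $\bigcup_{l\ne i}e_l\notin\mathcal F_{e_i}$ is at most $L(1-(\tau/6)^{1/r})\le\tau/2$. Outside these events, (2) shows that the sample is accepted. Thus $\nu_{\rm lo}(K)\ge1-\tau$.

**The case $\Pr(E_4)>\tau/3$.** Split the edges defining $\nu_{\rm hi}$ into $L$ batches, the $i$th consisting of $e_i$ and $M$ of the edges forming $U_{LM}$. The batches define independent samples of $\mu$. With probability at least $1-\tau/2$, one of them satisfies a short rule.

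For each batch that does, select such a rule as a function of that batch only. An edge of another batch meets a site mentioned by this rule with probability at most $\sigma$. The probability of any such meeting is at most $L^2(M+1)\sigma=\tau/2$. If there is none, the whole sample agrees with each batch on the sites of its selected rule, and is accepted. Thus $\nu_{\rm hi}(K)\ge1-\tau$. $\blacksquare$

## Appendix D. Proofs of Theorems 2 and 3 and Corollary 4

We append a feature $h$ to the construction of Lemma 7. Let $K_1$ be $K_0$ with the literal $h$ added to each rule. Both have complexity at most $C$. For a rule set $K$, let $K'$ and $K''$ be its restrictions to $h=0$ and $h=1$.

We specify each class by its empirical distribution and relative size. All the numbers are rational, so a finite data set realizes them. Each class is a mixture of the distributions of Lemma 7, so $\theta\le d^{-1/2}$. The groups have equally many positive points.

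**Proof of Theorem 2.** Take $\tau=\delta^2/2$. Every negative class has distribution $\nu_0$ and size $2j|\mathcal P|$. The groups are as follows.

| Group | $h$ | Positive class |
|---|---|---|
| 1 | 0 | $\mu$ |
| 2 | 0 | $\nu_{\rm lo}$ |
| 3 | 0 | $\nu_{\rm hi}$ |
| 4 | 1 | $(1-\delta)\mu+\delta\nu_0$ |

Choose $K_0$ with probability $1-\delta$ and $K_1$ otherwise. Every group has true positive rate $1-\delta$ and false positive rate $0$, which proves part 1.

Let $K$ be as in part 2, and apply Lemma 7 to $K'$. If (A) holds, fairness gives $\mathrm{TPR}_g\le\delta^2+2j\,\mathrm{FPR}_1$ for every $g$. The loss is then at least
$$(1-\delta^2-2j\,\mathrm{FPR}_1)|\mathcal P|+2j|\mathcal P|\,\mathrm{FPR}_1\ge(1-\delta)|\mathcal P|.$$
If (B) holds, fairness gives
$$1-\delta^2\le\mathrm{TPR}_4\le1-\delta+\delta\,\mathrm{FPR}_4 .$$
Hence $\mathrm{FPR}_4\ge1-\delta$, and the loss is again at least $(1-\delta)|\mathcal P|$. $\blacksquare$

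**Proof of Theorem 3.** Take $\tau=\delta$ and $\gamma=1/(20j)$, and use the following groups.

| Group | $h$ | Positive class | Negative class |
|---|---|---|---|
| 1 | 0 | $\mu$ | $\frac\gamma2(\nu_{\rm lo}+\nu_{\rm hi})+(1-\gamma)\nu_0$ |
| 2 | 1 | $\frac14\mu+\frac34\nu_0$ | $\frac\gamma4\mu+(1-\frac\gamma4)\nu_0$ |

Let $|\mathcal N_1|=10j|\mathcal P|$ and $|\mathcal N_2|=2|\mathcal P|$. Choose $K_0$ with probability $\frac14$ and $K_1$ otherwise. Both groups have true positive rate $\frac14$ and false positive rate $\frac\gamma4$. The loss is
$$\Big(\frac34+\frac{10j+2}{80j}\Big)|\mathcal P|\le0.9|\mathcal P| .$$

Let $K$ be as in part 2, and apply Lemma 7 to $K'$. If (A) holds, there are at least $(1-\delta-\epsilon-2j\nu_0(K'))|\mathcal P|$ false negatives. Group 1 has at least $10j(1-\gamma)\nu_0(K')|\mathcal P|\ge2j\nu_0(K')|\mathcal P|$ false positives. Adding these gives the claim.

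If (B) holds, group 1 has at least $\frac\gamma2(1-\delta)|\mathcal N_1|=\frac{1-\delta}4|\mathcal P|$ false positives. Put $u=\nu_0(K'')$. Group 2 has at least $u|\mathcal P|$ false positives, and $\mathrm{TPR}_2\le\frac14+u$. By fairness there are at least $(\frac34-u-\epsilon)|\mathcal P|$ false negatives. The three counts sum to at least $(1-\delta-\epsilon)|\mathcal P|$. $\blacksquare$

**Proof of Corollary 4.** Take the incidence vectors of $K_0$ and $K_1$, with $\zeta$ indicating false negatives. Each satisfies all constraints other than fairness with $B=C$, since every nonempty rule has complexity at least 2. Their average with weights $1-\delta$ and $\delta$ also satisfies fairness, and has objective value $\delta|\mathcal P|$.

In an integer solution, the constraints force $\zeta$ to indicate the false negatives. The selected rule set therefore satisfies equality of opportunity within $\epsilon$, and the objective is at least its loss. Theorem 2 gives the bound on $z_{MIP}$.

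For $C=3$, the alternatives (A) and (B) were derived from Lemma 6. That lemma also applies to all rule sets whose rules have length at most a small constant times $d$, so the proof of Theorem 2 applies to them unchanged. $\blacksquare$

## Appendix E. Proof of Theorem 5

**Part 1.** It suffices to treat one group. We can then add each group's literal to its rules, which at most doubles their complexity, and take the union. Let $\pi$ and $\nu$ be the distributions of the positive and negative classes, and let $\lambda=\pi+\nu$.

Order the cube by traversing its binary prefix tree, always visiting the child of larger $\lambda$-mass first and breaking ties arbitrarily. Call a step to the first child *heavy* and a step to the second *light*. Embed the ordered cube in $[0,1]$ as in Appendix A.

*End segments are cheap.* Fix $t\in[0,1]$ and the point whose cell contains $t$. Let $u$ be the shortest prefix of this point with $\lambda$-mass at most $2\epsilon$. It exists because $\theta\le\epsilon$. A light step at least halves the mass, so the path to $u$ has at most $k=1+\log_2(1/\epsilon)$ light steps.

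The points before the subcube of $u$ form one subcube for each light step. They are described by at most $k$ rules of length at most $d$.

A point $x$ comes after that subcube exactly when its first disagreement with $u$ is at a heavy step. Equivalently, for some heavy step $i$, we have $x_i\ne u_i$ and $x$ agrees with $u$ at all light steps before $i$. These points are described by at most $d$ rules of length at most $k+1$.

Thus each of $[0,t]$ and $[t,1]$ agrees with a rule set of complexity $O(dk)$ outside $\lambda$-mass $2\epsilon$. An arbitrary interval, apart from its two end cells, is a union of at most $2d$ subcubes. It agrees with a rule set of complexity $O(d^2)$ outside $\lambda$-mass $4\epsilon$.

*A set with poor rates.* We construct $S\subseteq[0,1]$ with $\nu(S)\ge q$ and $\pi(S)\le p$.

- If $p=1$, take $S=[0,1]$.
- If $1-1/m\in[q,p]$, divide $[0,1]$ into $m$ intervals of $\nu$-measure $1/m$. One has $\pi$-measure at least $1/m$. Let $S$ be its complement.
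- Otherwise, the Stromquist–Woodall theorem gives a union $S$ of at most two intervals with $\nu(S)=\pi(S)=q$.

In the first two cases, $S=[0,t_1]\cup[1-t_2,1]$ up to endpoints, and we set $S_\eta=[0,\eta t_1]\cup[1-\eta t_2,1]$. In the third case we set $S_\eta=S\cap[0,\eta]$. As $\eta$ runs from 0 to 1, the set $S_\eta$ grows continuously in measure from a null set to $S$.

*Reaching the target.* Let $R_1,\dots,R_s$ be the rules of the dominating rule set, viewed as subsets of $[0,1]$. For $\xi=(i-1+t)/s$ with $1\le i\le s$ and $t\in[0,1]$, put
$$A_\xi=R_1\cup\dots\cup R_{i-1}\cup(R_i\cap[0,t]).$$
If $s=0$, put $A_\xi=\emptyset$. The functions
$$f_1(\xi,\eta)=\pi(A_\xi\cup S_\eta)-p,\qquad f_2(\xi,\eta)=\nu(A_\xi\cup S_\eta)-q$$
are continuous on $[0,1]^2$ and satisfy
$$f_1(0,\eta)\le0\le f_1(1,\eta),\qquad f_2(\xi,0)\le0\le f_2(\xi,1).$$
The Poincaré–Miranda theorem (Miranda, 1940) states that continuous functions with these boundary signs have a common zero.

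At that zero, replace the segment $[0,t]$ in $A_\xi$ and the at most two intervals of $S_\eta$ by the rule sets above. Each rate changes by at most $10\epsilon$. The rules for $A_\xi$ have complexity at most $C+k(d+1)$. Those for $S_\eta$ have complexity $O(dk)$ in the first two cases and $O(d^2)$ in the third.

**Part 2.** Since $[q,p]$ misses $Q$, some integer $m\ge1$ satisfies $1-\frac1m<q\le p<\frac m{m+1}$. Choose small $\tau,\epsilon_0>0$ with
$$1-\frac{1-\tau}m<q-\epsilon_0,\qquad\frac{(1-\tau)m}{m+1}>p+\epsilon_0 .$$
Apply Lemma 6 with $D=\lfloor d/4\rfloor$. Let the negative class be the uniform mixture of $\beta_1,\beta_3,\dots,\beta_{2m-1}$, and the positive class that of $\beta_0,\beta_2,\dots,\beta_{2m}$. Then $\theta=O(1/d)$. The rules $a_v\wedge\neg b_v$ have total complexity $3D\le d$ and zero loss.

Suppose that $K$ meets the complexity bound of Lemma 6 and has false positive rate at least $q-\epsilon_0$. The first inequality forces $\beta_i(K)>\tau$ for every odd $i<2m$. Any two even indices have an odd index between them, so by Lemma 6 at most one even $l\le 2m$ has $\beta_l(K)<1-\tau$. The true positive rate is therefore at least $(1-\tau)m/(m+1)>p+\epsilon_0$. $\blacksquare$
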